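# THE ITERATIVE ALGORITHM OF ORDER 1.839… UNDER CENTER CONDITIONS: EXACT AND MAXIMAL ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potra's three-point method has R-order 1.839… under a Lipschitz condition on divided differences of order two. Argyros replaced this condition in part by one centered at the solution. We determine how far the centering can go, for integral divided differences in real Banach spaces. A center condition with two free points preserves the order. With one free point, the worst-case order is still 1.839… on the line, but it falls to 1.695… in every dimension $d\ge2$.

We then consider all deterministic methods that add one node per step, use function values and first-order divided differences with unlimited memory, and converge on a ball depending only on the constants of the problem. Under the condition with one free point, their maximal order is 1.839…, 1.754…, 1.704… for $d=1,2,3$, and 1.695… for $4\le d\le\infty$. These limits hold even for operators with a continuous and arbitrarily small second derivative.

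**MSC 2020.** 65J15, 65H10, 65Y20, 47J25.

**Keywords.** Banach space, divided differences, center-Lipschitz condition, R-order of convergence, methods with memory, maximal order.

## 1. INTRODUCTION

Let $X,Y$ be real Banach spaces, let $D\subseteq X$ be open and convex, and let $F\colon D\to Y$ be continuously differentiable. We ask how fast a solution $x^*$ of

$$F(x)=0\tag{1}$$

can be approximated when the higher smoothness of $F$ is measured only at $x^*$. Throughout, $F'(x^*)$ is invertible, $F''(x^*)$ exists, and $U(x,r)$ denotes an open ball.

Potra [10] extended a scalar method of Traub [11] to the iteration

$$x_{n+1}=x_n-L_n^{-1}F(x_n),\qquad L_n=[x_n,x_{n-1}]+[x_{n-2},x_n]-[x_{n-2},x_{n-1}],\tag{2}$$

of R-order $1.839\ldots$. We use the integral divided differences

$$[x,y]=[x,y;F]=\int_0^1F'(x+s(y-x))\,ds.\tag{3}$$

The order of (2) rests on a Lipschitz condition for divided differences of order two, which enters through the inequality

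$$\|[x,y]-[z,y]-[x,v]+[z,v]\|\le c\,\|x-z\|\,\|y-v\|.\tag{4}$$

In [10] all four points are free. Argyros [1] introduced a center version, in which $v=x^*$, and combined it with the full condition to refine the local error bounds. Later work such as [2] enlarges convergence domains further and keeps the same order.

It is natural to continue the centering. Taking $z=v=x^*$ in (4) leaves two free points. Taking also $y=x$ leaves one:

$$\|[x,x]-2[x,x^*]+[x^*,x^*]\|\le c\,\|x-x^*\|^2,\qquad x\in D.\tag{5}$$

Newton's method and the secant method keep their orders under conditions with one free point. We show that two free points suffice for method (2), and that one suffices only on the line. The exact worst-case orders under (5) are the following.

| $\dim X$ | 1 | 2 | 3 | $\ge4$ or infinite |
|---|---|---|---|---|
| method (2) | 1.839… | 1.695… | 1.695… | 1.695… |
| best method | 1.839… | 1.754… | 1.704… | 1.695… |

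The last row refers to deterministic methods that add one node per step, may use all values and divided differences (3) at the nodes, and have a convergence ball depending only on the constants. Section 4 gives the precise definition. Thus from dimension four on, no such method recovers any of the order lost by (2). The table is unchanged if $F''$ is also assumed continuous and bounded. We obtain the corresponding results for Hölder exponents as well.

Brent, Winograd and Wolfe [3] bounded the order of scalar methods with unlimited memory, and Woźniakowski [12] studied maximal orders for operator equations. The recent bounds of Colbrook [6] and Castro Marín [5] concern methods without memory for analytic problems. A loss of order caused by coordinatewise divided differences of smooth systems is discussed in [7]. To our knowledge, the loss caused by centering has not been identified before.

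From [3] we take the idea of successive perturbations that preserve all earlier data, which is also the resisting oracle of [8]. The main difficulty here is that the data are integrals over segments, and the method may place these segments arbitrarily close to each other.

## 2. LOCAL ANALYSIS

Let $\gamma>1$ and $\kappa\ge0$, and let $d\ge1$ be an integer. Define $\rho$, $\lambda(\kappa)$ and $\sigma_d$ as the unique positive roots of

$$t^3=t^2+\gamma,\qquad t^3=t^2+t+\kappa,\qquad t^{d+2}=t^{d+1}+t^d+\gamma-1,\tag{6}$$

respectively. Put $\tau=\lambda(1)=1.839\ldots$. The numbers $\sigma_d$ decrease to $\sigma_\infty=(1+\sqrt5)/2$.

Our center condition is

$$\|F'(x)-P(x-x^*)\|\le c\,\|x-x^*\|^\gamma,\qquad x\in D,\tag{7}$$

where $P$ is a continuous operator-valued polynomial of degree less than $\gamma$. For $\gamma\le2$, necessarily $P(h)=F'(x^*)+F''(x^*)h$. We sometimes add the uniform condition

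$$F\in C^2(D),\qquad \|F''(x)-F''(y)\|\le c\,\|x-y\|^\beta,\qquad x,y\in D,\tag{8}$$

where $0\le\beta\le1$ and $1+\beta\le\gamma$. For $\beta=0$ it says that $F''$ is continuous and bounded.

**REMARK 1.** Condition (5) is equivalent to (7) with $\gamma=2$, up to the value of $c$. Integrating (7) gives (5). Conversely, let $x=x^*+rv$ with $\|v\|=1$, and put $w(r)=([x,x^*]-F'(x^*))/r$. Differentiating $r^2w(r)$ gives

$$F'(x)-F'(x^*)=2rw(r)+r^2w'(r).$$

Hence (5) says that $\|w'\|\le c$. Since $w(0+)=\frac12F''(x^*)v$, we obtain (7) with constant $3c$. □

We first give the orders that method (2) is guaranteed to reach.

**THEOREM 1.** *Assume (7), and define $t$ in one of the following ways:*

(a) $t=\min\{\tau,\rho\}$;

(b) $t=\min\{\tau,\max\{\rho,\lambda(\kappa)\}\}$ *with $\kappa=\gamma\beta/(1+\beta)$, if (8) holds;*

(c) $t=\min\{\tau,\lambda(\kappa)\}$ *with $\kappa=\gamma-1$, if $X=\mathbb R$;*

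(d) $t=\tau$, *if (4) holds for $z=v=x^*$ and all $x,y\in D$.*

*Then there is $q_0\in(0,1)$ such that, for $0<q\le q_0$ and $x_{-2},x_{-1},x_0\in U(x^*,q^5)$, method (2) is well defined and*

$$\|x_n-x^*\|\le q^{t^n},\qquad n\ge0.$$

*The number $q_0$ depends only on the exponents, on the radius of a ball about $x^*$ in $D$, and on bounds for $c$, $\|F'(x^*)^{-1}\|$ and the coefficients of $P$.*

*Proof.* We may assume $x^*=0$ and $F'(0)=I$. All constants below depend only on the listed quantities. Put $\alpha_n=q^{1+t^{n+2}}$. We prove $\|x_n\|\le\alpha_n$ by induction, the cases $n\le0$ being given.

Suppose the bound holds up to index $n$. Then $L_n=I+O(\alpha_{n-2})$, so $\|L_n^{-1}\|\le2$ for small $q$. Since $F(x_n)=[x_n,0]x_n$, we have $x_{n+1}=L_n^{-1}E_nx_n$, where

$$E_n=\big([x_n,x_{n-1}]-[x_n,0]\big)+\big([x_{n-2},x_n]-[x_{n-2},x_{n-1}]\big).\tag{9}$$

In case (d), substitution of $[x,y]=[x,0]+[0,y]-I+O(\|x\|\|y\|)$ gives

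$$E_n=O(\alpha_n+\alpha_{n-1}\alpha_{n-2}).\tag{10}$$

In the other cases write $F'=P+G$, and accordingly $E_n=E_n(P)+E_n(G)$. Replacing $x_n$ by $0$ changes $E_n(P)$ by $O(\alpha_n)$. What remains is a mixed second difference of a polynomial, with increments $x_{n-1}$ and $x_{n-2}$. So $E_n(P)$ satisfies (10). By (7),

$$E_n(G)=O(\alpha_{n-2}^\gamma).\tag{11}$$

In cases (b) and (c) we claim that also

$$E_n(G)=O(\alpha_{n-1}\alpha_{n-2}^\kappa).\tag{12}$$

For (b) we use Landau's interpolation argument. Let $r=\alpha_{n-2}$, $\|x\|\le r$, $\|v\|=1$ and $\delta=r^{\gamma/(1+\beta)}\le r$. Then

$$\|G'(x)v\|\le\delta^{-1}\|G(x+\delta v)-G(x)\|+O(\delta^\beta)=O(r^\kappa).$$

In each bracket of (9), one endpoint moves by at most $2\alpha_{n-1}$. This gives (12).

For (c), the first bracket of $E_n(G)$ is $O(\alpha_{n-1}^\gamma)$, and so is the second if $|x_{n-2}|\le2\alpha_{n-1}$. Otherwise let $\psi(y)$ be the mean of $G$ between $x_{n-2}$ and $y$. For $|y|\le\alpha_{n-1}$,

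$$\psi'(y)=\frac{G(y)-\psi(y)}{y-x_{n-2}}=O(|x_{n-2}|^{\gamma-1}),$$

and (12) follows again.

Since $t\le\tau$, both $\alpha_n^2$ and $\alpha_n\alpha_{n-1}\alpha_{n-2}$ are at most $q\alpha_{n+1}$. The same holds for $\alpha_n\alpha_{n-2}^\gamma$ if $t\le\rho$, and for $\alpha_n\alpha_{n-1}\alpha_{n-2}^\kappa$ if $t\le\lambda(\kappa)$. In every case, (10)–(12) give $\|x_{n+1}\|\le Cq\alpha_{n+1}$. This is at most $\alpha_{n+1}$ for small $q$. □

In $\mathbb R^d$ one can instead interpolate the map $y\mapsto[y,x_n]$ affinely at $d+1$ earlier nodes. We keep these nodes in general position by small coordinate displacements, a familiar device for secant methods [9].

Let $e_1,e_2,\ldots$ run cyclically through the coordinate vectors, and now put $\alpha_n=q^{1+\sigma_d^n}$. Starting from $y_1=\dots=y_{d+2}=x_0$, define

$$\begin{aligned}x_n&=y_n+\alpha_ne_n,&&n\ge1,\\ y_{n+1}&=x_n-M_n^{-1}F(x_n),\qquad M_n=\sum_{j=1}^{d+1}\mu_j[x_{n-j},x_n],&&n\ge d+2,\end{aligned}\tag{13}$$

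where the $\mu_j$ are the barycentric coordinates of $x_n$ with respect to $x_{n-1},\dots,x_{n-d-1}$.

**THEOREM 2.** *Let $X=Y=\mathbb R^d$, and assume (7) with $1<\gamma\le2$. There is $q_0\in(0,1)$, depending only on $d$ and the quantities listed in Theorem 1, with the following property. If $0<q\le q_0$ and $\|x_0-x^*\|\le\alpha_{d+2}/(4d)$, then method (13) is well defined and*

$$\|x_n-x^*\|\le2q^{1+\sigma_d^n},\qquad n\ge1.$$

*Proof.* Normalize as before. Suppose that $\|y_j\|\le\alpha_j/(4d)$ for $1\le j\le n$, which is true for $n=d+2$. Then $\|x_j\|\le2\alpha_j$ for these $j$.

For small $q$, the vectors $w_j=(x_{n-j}-x_{n-1})/\alpha_{n-j}$, $2\le j\le d+1$, satisfy $\|w_j-e_{n-j}\|\le1/(2d)$. Their matrix is within $1/2$ of a permutation matrix, so it has an inverse of norm at most $2$. Hence the $\mu_j$ exist, and

$$x_n-x_{n-1}=\sum_{j=2}^{d+1}\mu_j\alpha_{n-j}w_j$$

gives $|\mu_j|\le8\alpha_{n-1}/\alpha_{n-j}$ for $j\ge2$, and $|\mu_1|\le1+8d$. By (7),

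$$M_n=I+F''(0)x_n+O\Big(\sum_j|\mu_j|\alpha_{n-j}^\gamma\Big)=I+O\big(\alpha_n+\alpha_{n-1}\alpha_{n-d-1}^{\gamma-1}\big).$$

Thus $\|M_n^{-1}\|\le2$ for small $q$. Since $F(x_n)=x_n+O(\alpha_n^2)$, the equation for $\sigma_d$ and the inequality $\sigma_d<2$ give

$$\|y_{n+1}\|\le C\alpha_n\big(\alpha_n+\alpha_{n-1}\alpha_{n-d-1}^{\gamma-1}\big)\le2Cq\,\alpha_{n+1}.$$

For small $q$ this closes the induction. □

## 3. WORST-CASE ANALYSIS

The lower bounds use minorizing sequences. For $t>1$ and a positive integer $K$, define

$$u_n=\exp(k^4-t^k),\qquad\theta_n=\exp(-k^4/2),\qquad\xi_n=\frac{u_{n+1}}{u_nu_{n-1}},\qquad k=n+K.\tag{14}$$

**LEMMA 1.** *Let $\nu\ge2$ be an integer and let $\kappa\ge0$. For all sufficiently large $K$ we have $u_n\le1$ and $u_{n+1}\le u_n/1000$ for $n\ge-\nu$. Moreover, for $n\ge0$,*

$$\xi_nu_{n-1}\le\theta_nu_{n-2}^\gamma\qquad\text{if }t\ge\rho,\tag{15}$$

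$$\xi_n\le\theta_nu_{n-\nu}^\kappa\qquad\text{if }t^{\nu+1}\ge t^\nu+t^{\nu-1}+\kappa.\tag{16}$$

*Proof.* The first assertions hold because $t^k$ dominates $k^4$. In the logarithms of $\xi_nu_{n-1}/u_{n-2}^\gamma$ and $\xi_n/u_{n-\nu}^\kappa$, the powers of $t$ have a nonpositive sum under the respective hypotheses. The other terms add up to at most $(k+1)^4-k^4-(k-2)^4$, which is less than $-k^4/2$ for large $k$. □

From now on $|\cdot|$ is the Euclidean norm. To show that parts (a) and (b) of Theorem 1 are exact, we prescribe an orbit and fit an operator to it, as is done for worst-case examples in optimization [4].

**THEOREM 3.** *Let $t$ be as in part (a) or (b) of Theorem 1, and suppose that $t<\tau$. There is $F\colon\mathbb R^2\to\mathbb R^2$, with $x^*=0$ and $F'(0)=I$, which satisfies the hypotheses of that part and for which method (2) has an orbit with $|x_n|=u_n$. This orbit has R-order exactly $t$, and its tails provide starting points arbitrarily close to $x^*$.*

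*Proof.* Apply Lemma 1 with $\nu=2$. Then (15) holds, and in case (b) so does (16). Put

$$x_n=u_nw_n,\qquad w_n=\big(\cos\tfrac{2\pi n}3,\ \sin\tfrac{2\pi n}3\big),\qquad n\ge-2.$$

For $n\ge0$ let $V_n=U(x_{n-2}/2,\,u_{n-2}/10)$. These discs are disjoint and contain no $x_j$.

Among the segments joining $x_i$ and $x_j$ with $1\le j-i\le2$, only those with $i=n-2$ can meet $V_n$. There are three other cases.

- If $i>n-2$, the segment lies within $u_{n-1}$ of the origin.
- If $j\le n-2$, use the unit vector $w=w_i+w_j$. On the segment $\langle x,w\rangle\ge u_j/2$, while $\langle x_{n-2}/2,w\rangle\le u_j/4$.
- If $(i,j)=(n-3,n-1)$, then $\langle x,w_{n-2}\rangle<0$ on the segment.

Fix $n\ge0$. Let $y$ be the signed distance from the line through $x_{n-2}$ and $x_{n-1}$. Let $s$ be the affine coordinate of the orthogonal projection on this line, with $s(x_{n-2})=0$ and $s(x_{n-1})=1$. Put

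$$\delta_n=2u_{n-1}\ \text{ in case (a)},\qquad\delta_n=\max\big\{2u_{n-1},\ u_{n-2}^{\gamma/(1+\beta)}/100\big\}\ \text{ in case (b)}.$$

Then $\delta_n\le u_{n-2}/100$. Independently of $n$, choose a smooth nonzero $b\ge0$ supported in $[0.45,0.55]$, and a smooth $\chi_0$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. The function

$$\phi_n=b(s)\,\chi_0(y/\delta_n)\,y^2$$

is supported in $V_n$, and $\|\phi_n^{(j)}\|\le C\delta_n^{2-j}$ for $0\le j\le3$. Its gradient vanishes on the line $y=0$.

Let $m_n$ be the mean of $\nabla\phi_n$ over the segment from $x_{n-2}$ to $x_n$. It is orthogonal to this segment, because $\phi_n$ vanishes at both ends. We have $u_{n-1}/2\le|y(x_n)|\le\delta_n$ and $|s(x_n)-1|\le0.01$. Therefore the $y$-component of $m_n$ equals

$$2y(x_n)\,s(x_n)^{-2}\int s\,b(s)\,ds,$$

and $|m_n|\ge u_{n-1}/C$. The angle between $x_n-x_{n+1}$ and $x_{n-2}-x_n$ is within $0.01$ of $2\pi/3$, so $|\langle m_n,x_n-x_{n+1}\rangle|\ge|m_n|u_n/2$. Define

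$$v_n=\frac{x_{n+1}}{\langle m_n,x_n-x_{n+1}\rangle},\qquad F(x)=x+\sum_{n\ge0}\phi_n(x)v_n.$$

Then $|v_n|\le C\xi_n$ and $|v_n||m_n|\le2u_{n+1}/u_n<1$.

By (15), and by (16) in case (b), we have $\xi_n\delta_n\le2\theta_nu_{n-2}^\gamma$. So the series converges in $C^1$, and $\|F'(x)-I\|\le C|x|^\gamma$. This is (7).

In case (b), the second derivative of $\phi_nv_n$ is bounded by $C\xi_n\le C\theta_n$. Its $\beta$-Hölder constant is at most $C\xi_n\delta_n^{-\beta}$, which is $O(\theta_n)$ by (16). Summation gives (8).

Finally, $F(x_n)=x_n$, all $[x_j,x_{j+1}]$ equal $I$, and $L_n=[x_{n-2},x_n]=I+v_nm_n^T$. This matrix is invertible and satisfies $L_n(x_n-x_{n+1})=x_n$. Hence $\{x_n\}$ is an orbit of (2). □

**REMARK 2.** If $\dim X\ge d$, there are bounded linear maps $\iota\colon\mathbb R^d\to X$ and $\pi\colon X\to\mathbb R^d$ with $\pi\iota=I$. An operator $\widetilde F$ on $\mathbb R^d$ then extends to $X$ by

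$$F(x)=x-\iota\pi x+\iota\widetilde F(\pi x).\tag{17}$$

So Theorem 3 holds whenever $\dim X\ge2$. In these spaces, conditions (7) and (8) guarantee the order $1.839\ldots$ for method (2) if and only if

$$\beta(\gamma-1)\ge1\qquad\text{or}\qquad\gamma\ge1+\tau=2.839\ldots.$$

In particular, under (5) no Hölder condition on $F''$ short of the Lipschitz condition restores the order. □

## 4. OPTIMALITY ANALYSIS

Let $X=Y$ and $1<\gamma\le2$. Define

$$\omega_d=\max\{\rho,\sigma_d\},\qquad1\le d\le\infty.$$

By a *method* we mean any deterministic rule that computes $x_{n+1}$ from

$$x_i,\ F(x_i)\quad(0\le i\le n),\qquad[x_i,x_j]\quad(0\le i<j\le n).\tag{18}$$

The rule may depend on $n$ and need not be continuous. A partially defined rule is extended arbitrarily. Additional starting points count among the first iterates. Nodes may coincide, and a repeated node $x$ supplies $[x,x]=F'(x)$.

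For $0<\varepsilon\le1/2$, let $\mathcal F_\gamma(\varepsilon)$ consist of the $C^2$ operators $F\colon X\to X$ such that

$$\|F'(x)-I\|\le\varepsilon,\qquad\|F''(x)\|\le\varepsilon,\qquad x\in X,$$

and (7) holds with $c=\varepsilon$ at the unique zero $x^*$.

A method *has order* $t>1$ if there is $\varepsilon$ with the following property. For every $F\in\mathcal F_\gamma(\varepsilon)$ and every $x_0\in U(x^*,\varepsilon)$, we have $\|x_n-x^*\|=O(q^{t^n})$ for some $q<1$. Both $q$ and the implied constant may depend on $F$ and $x_0$.

The next lemma constructs a perturbation that is invisible in (18) but has the value $u_{n+1}$ at a given point. Fix a finite $d$, and apply Lemma 1 with $t=\omega_d$, $\nu=d+1$ and $\kappa=\gamma-1$. Both (15) and (16) then hold. Constants $C$ now depend only on $d$, and divided differences of scalar functions are identified with vectors.

**LEMMA 2.** *Let $n\ge0$ and $x_0,\dots,x_n,z\in\mathbb R^d$. Let $\ell$ be an affine function with $|\nabla\ell|=1$ that vanishes at $x_j$ for $\max\{0,n-d\}\le j\le n-1$. Assume*

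$$|x_j-z|\ge u_j\quad(0\le j\le n),\qquad|\ell(z)|\ge u_{n-1},\qquad|\ell(z)-\ell(x_n)|\ge u_n.\tag{19}$$

*Then there are $h\in C_c^\infty(\mathbb R^d)$ and a quadratic polynomial $p$ such that $h=p$ on $U(z,u_{n-2}/9)$,*

$$h(z)=u_{n+1},\qquad h(x_j)=0\quad(0\le j\le n),\qquad[x_i,x_j;h]=0\quad(0\le i<j\le n),$$

*and, for all $x$,*

$$|\nabla h(x)|\le B,\qquad\|h''(x)\|\le B,\qquad|\nabla h(x)-\nabla p(x)|\le B|x-z|^\gamma,\tag{20}$$

*with $B=B_n:=\theta_n\exp(C(n+1)^3)$.*

*Proof.* Write $\theta=\theta_n$, $\xi=\xi_n$, $R=u_{n-d-1}$ and $r=|x-z|$. By Lemma 1,

$$\xi u_{n-1}\le\theta u_{n-2}^\gamma,\qquad\xi\le\theta R^{\gamma-1}\le\theta.\tag{21}$$

*Step 1: the polynomial.* Define

$$p(x)=u_{n+1}\,\frac{\ell(x)}{\ell(z)}\cdot\frac{\ell(x)-\ell(x_n)}{\ell(z)-\ell(x_n)}.$$

It vanishes at all $x_j$ with $j\ge n-d$, and $p(z)=u_{n+1}$. By (19),

$$|p|\le\xi(u_{n-1}+r)^2,\qquad|\nabla p|\le2\xi(u_{n-1}+r),\qquad\|p''\|\le2\xi.\tag{22}$$

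Using also $|\ell(x_n)|\le|\ell(z)|+|\ell(z)-\ell(x_n)|$, we find

$$|\nabla p|\le\min\{\xi|\ell(x_n)|,\ 2\xi u_{n-1}\}\qquad\text{on the hyperplane }\ell=0.\tag{23}$$

For $i<j$ put $r_{ij}=\max\{|x_i-z|,|x_j-z|\}$. We claim that

$$|[x_i,x_j;p]|\le4\theta r_{ij}^\gamma.\tag{24}$$

The divided difference is the gradient of $p$ at the midpoint, and there are three cases.

- If $i<n-d$, then $r_{ij}\ge R$, and (24) follows from (21) and (22).
- If $i\ge n-d$ and $j<n$, then $r_{ij}\ge u_{n-2}$, and (24) follows from (21) and (23).
- If $i\ge n-d$ and $j=n$, then $\ell$ equals $\ell(x_n)/2$ at the midpoint, so the gradient there is zero. In particular $[x_{n-1},x_n;p]=0$.

*Step 2: localization.* Fix a smooth $\chi\colon\mathbb R^d\to[0,1]$ with compact support in $U(0,1)$, equal to $1$ on $U(0,1/2)$. Put

$$h_0(x)=p(x)\,\chi\Big(\frac{x-z}R\Big)\prod_{\max\{0,n-d\}\le j\le n-2}\Big(1-\chi\Big(\frac{x-x_j}{u_{n-1}}\Big)\Big).$$

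This function equals $p$ on $U(z,u_{n-2}/2)$. It vanishes at every node, and it vanishes in a neighborhood of each $x_j$ with $j\le n-2$. If $n\ge1$, then (23) gives $|\nabla h_0(x_{n-1})|\le\theta|x_n-x_{n-1}|$. Consequently

$$|\nabla h_0(x_i)|\le\theta|x_i-x_j|\qquad\text{for all }i<j.\tag{25}$$

In particular $[x_i,x_j;h_0]=0$ whenever $i<j$ and $x_i=x_j$.

We check (20) for $h_0$. By (22), the product of $p$ with the first cutoff has gradient at most $C\xi R$ and second derivative at most $C\xi$. Its gradient differs from $\nabla p$ only where $r\ge R/2$, and there the difference is at most $C\xi r\le2C\theta r^\gamma$.

On each ball $U(x_j,u_{n-1})$ occurring in the product, (22) and (23) give $|\nabla p|\le4\xi u_{n-1}$ and $|p|\le4\xi u_{n-1}^2$. So the remaining cutoffs change the second derivative by at most $C\xi$, and the gradient by at most $C\xi u_{n-1}\le C\theta u_{n-2}^\gamma$. They act only where $r\ge u_{n-2}/2$. Thus $h_0$ satisfies (20) with $B=C\theta$, and we may take $C\ge4$.

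*Step 3: room for a correction.* We treat the pairs $i<j$ with $x_i\ne x_j$ one at a time, in order of nondecreasing length $|x_i-x_j|$. Suppose that the current function $h$ agrees with $h_0$ near every node, satisfies (20) with some $B\ge4\theta$, and has zero divided difference on every pair already treated.

Call the points of the next pair $a$ and $b$, with $\bar r:=|b-z|\ge|a-z|$. Put $\Lambda=|b-a|\le2\bar r$ and $m=[a,b;h]$. Since $h(a)=h(b)=0$, the vector $m$ is orthogonal to $b-a$. By (20), (24) and (25),

$$|m|\le2B\min\{1,\ \bar r^\gamma,\ \Lambda\}.\tag{26}$$

If $m=0$, no correction is needed. Otherwise let

$$N=(n+1)^2,\qquad\delta=\frac{|m|}{2000NB}\le\frac{\Lambda}{1000N}.$$

Write $x=a+s(b-a)/\Lambda+y$ with $y\perp b-a$. Let $J$ be the part of the segment from $a$ to $b$ on which $3\Lambda/4\le s\le7\Lambda/8$. Call the nodes and the treated segments *obstacles*. There are at most $N$ of them.

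For each obstacle $T$, the points of $J$ at distance at most $\delta$ from $T$ form an interval, possibly empty. We claim that its length is less than $\Lambda/(16N)$.

Suppose not. Then $T$ contains two points that are within $\delta$ of $J$ and at least $\Lambda/(32N)$ apart. So $T$ is a treated segment, and its length is at most $\Lambda$. Since $y$ is affine on $T$,

$$|y|\le\eta:=65N\delta\quad\text{on }T,\qquad\text{and}\qquad\eta+\delta<\Lambda/8.$$

Assume first that an endpoint $w$ of $T$ satisfies $\eta<s(w)<\Lambda-\eta$. Then $|a-w|$ and $|w-b|$ are positive and less than $\Lambda$, so $[a,w;h]=[w,b;h]=0$. Let $w'$ be the projection of $w$ on the segment from $a$ to $b$. The vector $m$ is a convex combination of $[a,w';h]$ and $[w',b;h]$. Since $|w-w'|\le\eta$ and $\|h''\|\le B$, we get $|m|\le B\eta$.

Assume next that neither endpoint has this property. Some point of $T$ does satisfy $\eta<s<\Lambda-\eta$. So the endpoints can be labeled $a',b'$ with $s(a')\le\eta$ and $s(b')\ge\Lambda-\eta$. Because $s(b')-s(a')\le\Lambda$, it follows that $|a-a'|\le2\eta$ and $|b-b'|\le2\eta$. As $[a',b';h]=0$, we get $|m|\le2B\eta$.

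In both cases $|m|\le130NB\delta<|m|$. This contradiction proves the claim.

The excluded intervals cover less than half of $J$, and their complement has at most $N+1$ components. Hence $J$ contains a closed interval $J_0$ of length $\Lambda/(32N)$ whose distance from every obstacle exceeds $\delta$.

*Step 4: the correction.* By rescaling a fixed bump function, choose a smooth $\psi(s)$ supported in $J_0$ with $\int\psi=\Lambda$ and

$$|\psi^{(k)}|\le CN(N/\Lambda)^k\le CN\delta^{-k},\qquad k=0,1,2.$$

Put

$$g(x)=\psi(s)\,\chi(y/\delta)\,\langle m,y\rangle.$$

Then $[a,b;g]=m$, the support of $g$ misses all obstacles, and

$$|\nabla g|\le CN|m|,\qquad\|g''\|\le CN|m|/\delta=2000\,CN^2B.$$

The support lies within $\Lambda/4+\delta$ of $b$, so $r\ge\bar r/3$ on it. By (26), the function $h-g$ therefore satisfies the assumptions of Step 3 with one more pair treated, and with $B$ replaced by $CN^2B$ for a larger $C$.

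After at most $N$ corrections all the divided differences vanish, and (20) holds with the stated $B_n$.

It remains to check that $h=p$ near $z$. Every pair other than $(n-1,n)$ has $\bar r\ge u_{n-2}$, so its correction vanishes on $U(z,u_{n-2}/3)$. If the pair $(n-1,n)$ has $\bar r<u_{n-2}/3$, then at its turn $m=[x_{n-1},x_n;p]=0$ and it needs no correction. Otherwise its correction vanishes on $U(z,u_{n-2}/9)$. □

We now prove the lower bound for arbitrary methods.

**THEOREM 4.** *Let $1<\gamma\le2$, and let $d$ be an integer with $1\le d\le\dim X$. For every method, every $x_0\in X$ and every $\varepsilon\in(0,1/2]$, there are $F\in\mathcal F_\gamma(\varepsilon)$ and $q\in(0,1)$ such that $\|x_0-x^*\|<\varepsilon$ and*

$$\|x_n-x^*\|\ge q^{\omega_d^n}\qquad\text{for all }n\ge0.\tag{27}$$

*Proof.* First let $X=\mathbb R^d$. Take $K$ so large that Lemma 1 applies, $3u_{-1}<\varepsilon$, and

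$$\sum_{n\ge0}B_n\le\sum_{k\ge K}\exp(Ck^3-k^4/2)\le\varepsilon/48.\tag{28}$$

We construct operators $F_n$, points $z_n$, and affine functions $\ell_n$ with unit gradients. The function $\ell_n$ will vanish at $x_j$ for $\max\{0,n-d+1\}\le j\le n$, and we shall have

$$F_n(z_n)=0,\qquad|z_n-z_{n-1}|\le6u_n,\qquad\|F_n'-I\|\le12\sum_{j<n}B_j,\tag{29}$$

$$|\ell_n(z_n)|\ge2u_n,\qquad|\ell_{n-1}(z_n)-\ell_{n-1}(x_n)|\ge2u_n.\tag{30}$$

To start, take a unit vector $e$ and put

$$\ell_{-1}(x)=\ell_0(x)=\langle e,x-x_0\rangle,\qquad z_{-1}=z_0=x_0+2u_{-1}e,\qquad F_0(x)=x-z_0.$$

Suppose that the construction has reached index $n$. Let $x_{n+1}$ be the point that the method computes from the data (18) of $F_n$. Any $d$ points lie in a hyperplane, so $\ell_{n+1}$ can be chosen as required.

Take a unit vector $w$ whose inner products with $\nabla\ell_n$ and $\nabla\ell_{n+1}$ both have modulus at least $1/\sqrt2$. Consider the candidates $z_{n+1}=z_n+sw$ with $|s|\le6u_{n+1}$. Each inequality in (30), at index $n+1$, excludes an interval of length at most $4\sqrt2\,u_{n+1}$. Since $8\sqrt2<12$, some candidate satisfies both, and we choose it.

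For all indices constructed so far,

$$|z_k-z_j|\le7u_{j+1}\le u_j/100,\qquad k\ge j\ge-1.\tag{31}$$

Together with (30) and the initial choice, this gives (19) for $z=z_{n+1}$ and $\ell=\ell_{n-1}$. Here we use $|x_j-z|\ge|\ell_j(z)|$. Denote the functions supplied by Lemma 2 by $h_n$ and $p_n$, and put

$$v_n=F_n(z_{n+1})/u_{n+1},\qquad F_{n+1}=F_n-h_nv_n.$$

Then $F_{n+1}(z_{n+1})=0$. Since $\|F_n'\|\le2$, we have $|v_n|\le12$. Thus (29) holds at index $n+1$.

By (20) and (28), the first and second derivatives of $F_n$ converge uniformly. Also $F_n(x_0)$ does not depend on $n$. So $F_n$ converges locally uniformly to a $C^2$ operator $F$ with $\|F'-I\|\le\varepsilon$ and $\|F''\|\le\varepsilon$. Its zero is $x^*=\lim z_n$, and $|x_0-x^*|\le3u_{-1}<\varepsilon$.

Next we verify (7). By (31), $|x^*-z_{n+1}|<u_{n-2}/18$. Hence $h_n=p_n$ near $x^*$, and

$$\nabla h_n(x)-\nabla h_n(x^*)-h_n''(x^*)(x-x^*)=\nabla h_n(x)-\nabla p_n(x).$$

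The right side vanishes unless $|x-z_{n+1}|\ge u_{n-2}/9$, and in that case $|x-z_{n+1}|\le2|x-x^*|$. By (20), its norm is at most $4B_n|x-x^*|^\gamma$. Summing and using (28), we obtain (7) with $c=\varepsilon$.

For $k\ge n$, the function $h_k$ does not affect the data (18) at $x_0,\dots,x_n$. Therefore the method applied to $F$ produces exactly the constructed points. By (30) and (31),

$$|x_n-x^*|\ge|\ell_n(x^*)|\ge u_n\ge\exp(-\omega_d^{K}\,\omega_d^{n}),$$

which is (27).

For general $X$, translate so that $x_0=0$ and use operators of the form (17). Their divided differences are

$$[x,y;F]=I-\iota\pi+\iota\,[\pi x,\pi y;\widetilde F]\,\pi.$$

Thus the given method induces a method in $\mathbb R^d$ with nodes $\pi x_n$. Apply the result just proved to this method, with a sufficiently small $\varepsilon$. The norms of $\iota$ and $\pi$ affect only the constants, and a constant factor in (27) is absorbed by decreasing $q$. □

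**THEOREM 5.** *Let $1<\gamma\le2$, and let $X$ be a real Banach space of dimension $d$, where $1\le d\le\infty$. The largest order of a method, in the sense defined above, is $\omega_d$.*

*Proof.* The quantities that determine $q_0$ in Theorems 1 and 2 are uniformly controlled on $\mathcal F_\gamma(1/2)$. Hence method (2), started from three copies of $x_0$, has order $\rho$. For finite $d$, method (13) has order $\sigma_d$.

Near $x^*$, the secant method satisfies

$$\|x_{n+1}-x^*\|\le C\|x_n-x^*\|\,\|x_{n-1}-x^*\|$$

on this class, so it has order $\sigma_\infty$. Thus $\omega_d$ is attained in every case.

Theorem 4 excludes any larger order when $d$ is finite. If $X$ is infinite-dimensional, it applies with every finite $d$, and $\omega_d\to\omega_\infty$. □

**REMARK 3.** For $\gamma=2$, which by Remark 1 is condition (5), we have

$$\rho=1.695\ldots,\quad\sigma_1=1.839\ldots,\quad\sigma_2=1.754\ldots,\quad\sigma_3=1.704\ldots,\quad\sigma_4=1.673\ldots.$$

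This gives the table in Section 1. Method (2) is optimal under (5) in all dimensions except two and three. In those two dimensions, method (13) has a higher order and is optimal. □

**REMARK 4.** The operators in Theorem 4 and in case (b) of Theorem 3 have bounded second derivatives. So they satisfy the full Lipschitz condition on divided differences of order one used in [10] and quoted as (77) in [1]. The loss of order is caused by centering the second-order condition alone.

The operator in Theorem 4 depends on the method and on $x_0$. We make no claim about the maximal order for smoother classes, for randomized methods, or for methods whose convergence ball depends on more than the constants of $F$. □

## REFERENCES

[1] Argyros, I. K., *A convergence analysis of an iterative algorithm of order 1.839… under weak assumptions*, Rev. Anal. Numér. Théor. Approx., **32**, no. 2, pp. 123–134, 2003.

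[2] Argyros, I. K., Shakhno, S., Shunkin, Y. and Yarmola, H., *Extended convergence analysis of Newton–Potra solver for equations*, J. Numer. Anal. Approx. Theory, **49**, no. 2, pp. 100–112, 2020.

[3] Brent, R. P., Winograd, S. and Wolfe, P., *Optimal iterative processes for root-finding*, Numer. Math., **20**, pp. 327–341, 1973.

[4] Cartis, C., Gould, N. I. M. and Toint, Ph. L., *Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization*, arXiv:1709.07180, 2017.

[5] Castro Marín, R. A., *Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801, 2026.

[6] Colbrook, M. J., *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660, 2026.

[7] Grau-Sánchez, M., Noguera, M. and Amat, S., *On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods*, arXiv:1110.2281, 2011.

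[8] Nemirovsky, A. S. and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[9] Ortega, J. M. and Rheinboldt, W. C., *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[10] Potra, F. A., *On an iterative algorithm of order 1.839… for solving nonlinear operator equations*, Numer. Funct. Anal. Optimiz., **7**, no. 1, pp. 75–106, 1984–85.

[11] Traub, J. F., *Iterative Methods for the Solution of Equations*, Prentice Hall, Englewood Cliffs, NJ, 1964.

[12] Woźniakowski, H., *Generalized information and maximal order of iteration for operator equations*, SIAM J. Numer. Anal., **12**, pp. 121–135, 1975.
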